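\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{bm,cite,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\at}[1]{\|#1\|_{\mathrm{at}}}
\def\E{\mathbb E}\def\C{\mathbb C}\def\tT{\mathsf T}\def\tH{\mathsf H}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cK{\mathcal K}\def\cT{\mathcal T}
\def\va{\bm a}\def\vb{\bm b}\def\vh{\bm h}\def\vu{\bm u}\def\vv{\bm v}
\def\vw{\bm w}\def\vx{\bm x}\def\vy{\bm y}\def\vz{\bm z}\def\vxi{\bm\xi}
\def\mE{\bm E}\def\mI{\bm I}\def\mM{\bm M}\def\mS{\bm S}\def\mU{\bm U}
\def\mX{\bm X}\def\mSig{\bm\Sigma}

\begin{document}

\title{The Computational Threshold of Joint Blind Super-Resolution and Demixing in ISAC}
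\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver for Integrated Sensing and Communication (ISAC) may have to estimate the waveforms and channels of $K$ users from one superposition. If each waveform lies in an $s$-dimensional subspace and each channel has $r$ paths, there are about $K(s+r)$ unknowns, whereas existing guarantees require at least $Ksr$ samples. We study Gaussian subspaces and separated, spectrally flat channels of comparable power. Up to logarithmic factors, we show that $K(s+r)$ samples determine the signals, and that a polynomial-time method recovers them from $K(s+r)+\min\{K^2s,Kr\sqrt s\}$ samples. Our main result is a matching lower bound: below $\min\{K^2s,Kr\sqrt s\}$, low-degree polynomial estimators do essentially no better than the zero estimator, even though the measurements are noiseless. In this sense, interference between users alone creates a gap between statistical and computational sample complexity. The proof rests on a cumulant criterion for Gaussian mixtures with possibly singular covariances.
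\end{abstract}

\section{Introduction}

ISAC lets radar and communication systems occupy the same band. A common receiver then observes the sum of several transmissions, each distorted by its own multipath channel. In passive or multistatic sensing the receiver does not know the radar waveform, and in rapidly varying links it does not know the communication channel \cite{vargas}.

Xiang et al.\ \cite{xiang} model this situation as Joint Blind Super-resolution and Demixing (JBSD), with $K$ users, $s$ waveform coefficients per user and $r$ paths per channel. Their guarantee for Riemannian gradient descent requires about $K^2s^2r^2$ samples, far more than the number of unknowns. They also argue that the superposition makes JBSD more difficult than single-user blind super-resolution. This raises two questions. How many samples does an efficient receiver need? Is the additional difficulty of demixing real, or a limitation of the analysis?

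This paper answers both questions, with efficiency in the lower bound measured by polynomial degree \cite{sw,sohn}. Define
\begin{align}\label{eq:threshold}
n_0=\min\{K^2s,\ Kr\sqrt s\},\qquad n_*=K(s+r)+n_0 .
\end{align}
Up to logarithmic factors, the signals are identifiable from $K(s+r)$ samples, and can be recovered in polynomial time from $n_*$ samples. Below $n_0$ samples, low-degree polynomials cannot estimate them even weakly. Hence there is no gap for a bounded number of users. For many users, a gap opens in the range $\sqrt s\ll r\ll Ks$.

\section{Problem Formulation}

Let $\va_\tau\in\C^n$ have entries $\va_\tau[j]=e^{-\imath2\pi j\tau}$, $0\le j<n$. The frequency response of the $k$-th channel is
\begin{align*}
\vx_{k,\natural}=\sum_{p=1}^{r}d_{k,p}\va_{\tau_{k,p}},\qquad d_{k,p}\in\C,\quad \tau_{k,p}\in[0,1).
\end{align*}
The $k$-th waveform is $\bm B_k\vh_{k,\natural}$, where the codebook $\bm B_k\in\C^{n\times s}$ is known and has rows $\vb_{k,j}^\tH$, and $\vh_{k,\natural}$ is an unknown unit vector. The receiver observes
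\begin{align}\label{eq:model}
y[j]=\sum_{k=1}^K(\vb_{k,j}^\tH\vh_{k,\natural})\,\vx_{k,\natural}[j],\qquad j=0,\dots,n-1 .
\end{align}
As in \cite{xiang}, the goal is to recover the data matrices $\mX_{k,\natural}=\vh_{k,\natural}\vx_{k,\natural}^\tT$.

A symbol without its user index denotes a $K$-tuple, unless a user has been fixed. For a tuple $\mE$ of $s\times n$ matrices, put $\cA(\mE)[j]=\sum_k\vb_{k,j}^\tH\mE_k\bm e_j$. Let $\Phi(\vh,\vx)=\cA((\vh_k\vx_k^\tT)_k)$, so that $\vy=\Phi(\vh_\natural,\vx_\natural)$. For vectors of length $n$, matrices with $n$ columns, and tuples of these, $\|\cdot\|_n$ is the Euclidean norm of all entries divided by $\sqrt n$. Without a subscript, $\|\cdot\|$ is the Euclidean norm of a vector or tuple of vectors, or the operator norm of a matrix. The letters $C,c$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant.

For $K=1$, convex liftings have guarantees that grow at least like $sr$ \cite{chi,vhl}. For general $K$, the smallest published bounds known to us are of order $Ksr$ up to logarithms, for the vectorized Hankel lift \cite{wang} and atomic norm minimization \cite{daei}. The non-convex guarantees of \cite{chen,xiang} are quadratic in $Ksr$ and in a condition number. Additive bounds are known when the channel lies in a known subspace \cite{arr,jks}, and for one user with two random dictionaries and signals having dominant entries \cite{lee}. Neither setting covers unknown delays with many comparable paths.

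On the side of lower bounds, Schramm and Wein \cite{sw} bound the error of polynomial estimators by cumulants, in models with additive Gaussian noise. Sohn and Wein \cite{sohn} recast such bounds as the construction of a dual certificate, and we follow this viewpoint. The additive-noise formula does not apply to \eqref{eq:model}. One also cannot treat the other users as noise, since they are structured and, in the regime of interest, exactly identifiable. Bounds for noiseless models have been obtained through hypothesis testing, for example for mixed sparse regression \cite{arpino}. Remark~\ref{rem:test} explains why that route does not reach $n_0$ here.

\section{Algorithms}

The method first estimates the direction of each $\vh_{k,\natural}$ and then refines all unknowns together. For $0\le l<n$, define
\begin{align}\label{eq:stats}
\mM_k=\frac1n\sum_j|y[j]|^2(\vb_{k,j}\vb_{k,j}^\tH-\mI),\quad
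\vz_{k,l}=\frac1n\sum_jy[j]e^{\imath2\pi jl/n}\vb_{k,j},\quad
T_{k,l}=\|\vz_{k,l}\|^2-\frac{(s-1)\|\vy\|^2}{n^2}.
\end{align}
The matrix $\mM_k$ is borrowed from phase retrieval \cite{njs}. It ignores the structure of the channel and accounts for the term $K^2s$. Thresholding $T_{k,l}$ is a form of diagonal thresholding for sparse PCA \cite{jl}. It locates the strong delays and accounts for the term $Kr\sqrt s$.

The atomic norm $\at{\vx}$ is the least total variation of a complex measure $\nu$ with $\vx=\int\va_\tau\,d\nu(\tau)$. It is semidefinite representable \cite{tbsr}. Let $\mu$ be the flatness parameter of Assumption~\ref{as:channel}, and let $C_1=2C_2+3C_3$ with $C_2,C_3$ from Lemma~\ref{lem:cone}. Set $\delta=1/100$, $\rho_t=3\sqrt K\,2^{-t}$ and $\lambda=c_1/(\sqrt r\log n)$, where $c_1$ is a small absolute constant. Given unit vectors $\vh_{k,0}$, define
\begin{align*}
\mathcal H_k=\{\vh:\ \vh_{k,0}^\tH\vh=1,\ \|\vh-\vh_{k,0}\|\le\delta\},\qquad
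\cC=\{\vx:\ \at{\vx}\le C_1\sqrt r,\ \|\vx\|_\infty\le2\sqrt\mu,\ \|\vx\|_n\le3\}.
\end{align*}
Each refinement step linearizes $\Phi$ at the current iterate $(\vh_t,\vx_t)$ and solves the convex program
\begin{align}\label{eq:step}
\min_{\vh_k\in\mathcal H_k,\ \vx_k\in\cC}\ \sum_k\at{\vx_k}
\quad\text{s.t.}\quad
\|\Phi(\vh_t,\vx)+\Phi(\vh-\vh_t,\vx_t)-\vy\|_n\le3\delta\rho_t .
\end{align}

\begin{algorithm}[ht]
\caption{Two-stage recovery for JBSD}\label{alg}
\For{$k=1,\dots,K$}{
\eIf{$K\mu\sqrt s\le r$}
{let $\vh_{k,0}$ be a top eigenvector of $\mM_k$\;}
{let $\vh_{k,0}$ be a top left singular vector of $[\vz_{k,l}:T_{k,l}\ge\lambda^2]$\;}
set $\vx_{k,0}=\bm0$\;}
\For{$t=0,1,\dots$}{
let $(\vh_{t+1},\vx_{t+1})$ be a feasible point of \eqref{eq:step} with objective within $\rho_t$ of the minimum\;}
\end{algorithm}

\section{Theoretical Results}

\begin{assumption}[Gaussian codebooks]\label{as:code}
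The vectors $\vb_{k,j}$ are i.i.d.\ $\mathcal{CN}(\bm0,\mI_s)$ and independent of the signals.
\end{assumption}

\begin{assumption}[Separation, power and flatness]\label{as:channel}
For each $k$, the distinct delays of user $k$ have wrap-around distance at least $C_0/n$, where the integer $C_0\ge2$ is the absolute constant of Lemma~\ref{lem:cone}. Moreover, $\frac12\le\|\vx_{k,\natural}\|_n\le2$ and $\|\vx_{k,\natural}\|_\infty^2\le\mu$, where $\mu\ge1$.
\end{assumption}

The parameter $\mu$ plays the role of the coherence in \cite{arr}. No separation between different users is required, and the amplitudes within a channel may have any dynamic range.

The lower bound holds for typical signals. In the \emph{random model}, all parameters are independent, $\vh_{k,\natural}$ is uniform on the complex unit sphere, and $\sqrt r\,d_{k,p}$ is uniform on the unit circle. The delays are either uniform on $[0,1)$, or uniform on the grid $\{l/N:0\le l<N\}$, where $N=n/C_0$ is an integer. In the grid case, Assumption~\ref{as:channel} holds with $\mu=C\log n$ and probability $1-O(K/n)$. Indeed, $\|\vx_{k,\natural}\|_n^2$ has mean $1$ and variance at most $1/N$, and flatness follows from Hoeffding's inequality.

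In the random model, define
\begin{align*}
\mathrm{MMSE}_{\le D}=\inf_{\hat\mX}\ \frac1{nK}\sum_{k=1}^K\E\fro{\hat\mX_k-\mX_{k,\natural}}^2 .
\end{align*}
The infimum is over estimators whose entries are polynomials of degree at most $D$ in the real and imaginary parts of $\vy,\bm B_1,\dots,\bm B_K$. The zero estimator has error $1$. Our main result is the following.

\begin{theorem}[Noiseless lower bound]\label{thm:lower}
Consider either version of the random model under Assumption~\ref{as:code}. For all $K,s,r,D\ge1$ and $n\ge\max\{K,s\}$,
\begin{align*}
\mathrm{MMSE}_{\le D}\ \ge\ 1-CD^{14}\sqrt{\frac{n}{\min\{K^2s,\ Kr\sqrt s\}}}\ .
\end{align*}
\end{theorem}

The next two theorems show that this threshold is attained, both by polynomials and by an algorithm for exact recovery.

\begin{theorem}[Polynomials above the threshold]\label{thm:poly}
Consider the random model with grid delays under Assumption~\ref{as:code}, and fix $\eta\in(0,1)$. If $n_*\le n^{1-\eta}$, then $\mathrm{MMSE}_{\le D}\le C_\eta n^{-\eta/2}$ for some $D\le C\eta^{-3}$.
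\end{theorem}

\begin{theorem}[Exact recovery]\label{thm:upper}
Fix any signals satisfying Assumption~\ref{as:channel}, with delays on or off the grid. Under Assumption~\ref{as:code}, each of the following holds with probability at least $1-n^{-2}$.

(i) If $n\ge CK(\mu s+r)\log^4n$, then no other tuple of data matrices satisfying Assumption~\ref{as:channel} produces $\vy$.

(ii) If $n\ge C\big[K(\mu s+r)+\min\{K^2\mu s,\ Kr\sqrt s\}\big]\log^4n$, then the iterates of Algorithm~\ref{alg} satisfy
\begin{align*}
\sum_k\fro{\vh_{k,t}\vx_{k,t}^\tT-\mX_{k,\natural}}^2\le324\cdot4^{-t}\sum_k\fro{\mX_{k,\natural}}^2\qquad\text{for all }t\ge0,
\end{align*}
and the $t$-th iterate can be computed in time polynomial in $n$ and $t$.
\end{theorem}

\begin{remark}
Let $\sqrt s\le r\le Ks$, so that $n_*\le3n_0$. If $\max\{K,s\}\le n\le n_0^{1-\eta}$, polynomials of degree $n^{\eta/29}$ have error $1-o(1)$. If $n\ge n_0^{1+\eta}$, polynomials of constant degree have error $o(1)$ in the grid model. For example, when $K=s=r$, identifiability begins at $K^2$ samples, the polynomial threshold is $K^{5/2}$, and the earlier guarantees require at least $K^3$. When $K\sqrt s\le r\le Ks$, the threshold $K^2s$ is quadratic in the number of users.
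\end{remark}

\begin{remark}
Even with known delays, the data matrices have $K(s+r-1)$ complex parameters. Thus for $\mu=O(\log n)$, part (i) is optimal up to logarithms. So is part (ii) if $K$ is bounded, if $r\le\sqrt s$, or if $r\ge Ks$. By Lemma~\ref{lem:cone}, flatness always holds with $\mu=O(r)$, so the condition in (ii) never exceeds $CKsr\log^4n$. Our assumptions differ from those of \cite{xiang}, which uses bounded codebooks and an incoherence condition.
\end{remark}

\begin{remark}\label{rem:test}
The statistic $\sum_j(|y[j]|^2/K-1)(\sum_k\|\vb_{k,j}\|^2-Ks)$ has mean $n$ in the random model. If instead $\vy\sim\mathcal{CN}(\bm0,K\mI)$ is independent of the codebooks, it has mean $0$ and variance $nKs$. Hence the low-degree likelihood ratio against independent data diverges as soon as $n\gg Ks$. This is why we analyze estimation directly.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} is unconditional, but it concerns polynomials. Their failure at super-logarithmic degree is a standard form of evidence for computational hardness \cite{sw,sohn}. It does not exclude every polynomial-time algorithm. For instance, lattice methods beat low-degree bounds in some noiseless problems with discrete unknowns \cite{zadik}.
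\end{remark}

\section{Proof of Main Results}

The lemmas used below are stated and proved in Section~\ref{sec:lemmas}. For a random block diagonal matrix $\mS$ with blocks $\mS_0,\dots,\mS_{n-1}$, let $\cK_{m,j}(\mS)$ be the tensor of joint cumulants of $m$ entries of $\mS$, where the first entry ranges over $\mS_j$ and the others range over all of $\mS$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $n\le n_0$. Stack the vectors $\vb_{k,j}$ over $k$ into $\vb_j\in\C^{Ks}$, and the vectors $K^{-1/2}\vh_{k,\natural}\vx_{k,\natural}[j]$ into $\vv_j$. Then $\overline{y[j]}/\sqrt K=\vv_j^\tH\vb_j$. Given the signals, the vectors $(\overline{y[j]}/\sqrt K,\vb_j)$ are independent circular Gaussians with singular covariances $\mI+\mS_j$, where
\begin{align}\label{eq:S}
\mS_j=\begin{bmatrix}\|\vv_j\|^2-1&\vv_j^\tH\\ \vv_j&\bm0\end{bmatrix},\qquad\E\mS_j=\bm0 .
\end{align}
Their real and imaginary parts, multiplied by $\sqrt2$, are real Gaussians with covariances $\mI+\mS_j^{\mathbb R}$. The matrix $\mS_j^{\mathbb R}$ is a fixed unitary conjugate of $\mathrm{diag}(\mS_j,\mS_j^\tT)$, and its entries include the real and imaginary parts of $\vv_j$. By Lemma~\ref{lem:cum}, for $2\le m\le D$,
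\begin{align*}
\fro{\cK_{m,j}(\mS^{\mathbb R})}=2^{m/2}\fro{\cK_{m,j}(\mS)}\le\epsilon^m,\qquad\epsilon:=C'D^5(n/n_0)^{1/4}.
\end{align*}
Take $C=100C'^2$ in the theorem. If $\epsilon>1/(10D^2)$, the claimed bound is negative. Otherwise Lemma~\ref{lem:criterion} applies, and the $L^2$ projection of $\vv_j$ onto polynomials of degree at most $D$ has squared norm at most $6D^2\epsilon^2$. Since $\E\|\vv_j\|^2=1$ and $\sqrt K\vv_j$ stacks the $j$-th columns of the data matrices,
\begin{align*}
\mathrm{MMSE}_{\le D}\ge1-6D^2\epsilon^2\ge1-CD^{14}\sqrt{n/n_0}.\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:poly}}

The channels have period $N$, and $n\ge2N$. Given the signals, the first two periods are therefore independent instances of length $N$. Fix a user and drop its index. Using \eqref{eq:stats} with $N$ in place of $n$, compute $\mM,\vz_l,T_l$ from the first period and $\vz_l'$ from the second.

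Write $Y\lessapprox Y'$ if $Y\le(\log n)^{C_\eta}Y'$ outside an event of probability $n^{-\omega(1)}$. All channels have sup norm $\lessapprox1$, so after rescaling, Lemma~\ref{lem:conc} applies with $L=\log^2n$. Expand $\vx_\natural=\sum_{l<N}\hat x_l\va_{l/N}$. Each grid point carries $\lessapprox1$ paths. Hence $r|\hat x_l|^2$ is $0$ at empty points, is $1$ at points with one path, and is $\lessapprox1$ elsewhere. Let $\chi$ be the fraction of paths that share their grid point, and set
\begin{align*}
\varepsilon=n^{-\eta/2},\qquad\zeta=\varepsilon+\sqrt\chi,\qquad m=\lceil4/\eta\rceil .
\end{align*}
Then $\varepsilon^m\le n^{-2}$, and $\E\zeta^2\le Cn^{-\eta}$ because $\E\chi\le r/N$.

If $n_0=K^2s$, let $\bm P=\mM$. Otherwise let $\bm P=\sum_l(rT_l)^m\vz_l\vz_l^\tH$. In both cases there is a real $\alpha$ with
\begin{align}\label{eq:P}
\|\bm P-\alpha\vh_\natural\vh_\natural^\tH\|\lessapprox\varepsilon,\qquad|\alpha-1|\lessapprox\zeta .
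\end{align}
In the first case this is Lemma~\ref{lem:conc}(a), with $\alpha=\sum_l|\hat x_l|^2$. In the second case, (b) and (c) give $\sqrt r|\beta_l-\hat x_l|\lessapprox\varepsilon$, $r|T_l-|\hat x_l|^2|\lessapprox\varepsilon$ and $\|\vz_l\|\lessapprox1$. The empty points thus contribute $\lessapprox n\varepsilon^m$ to $\bm P$. Applying (d) to the set $O$ of occupied points gives \eqref{eq:P} with $\alpha=\sum_{l\in O}(rT_l)^m|\beta_l|^2$.

Let $\bm Q=\bm P^m$. By \eqref{eq:P}, $\|\bm Q-\vh_\natural\vh_\natural^\tH\|\lessapprox\zeta$. All singular values of $\bm P$ but one are $\lessapprox\varepsilon$, so $\fro{\bm Q}\lessapprox1+\sqrt s\,\varepsilon^m\lessapprox1$. Given the signals, $\bm Q$ and $\vy$, the part of $\vz_l'$ orthogonal to $\vh_\natural$ is a centered Gaussian whose covariance has norm $\lessapprox K/n$. Together with (b), this shows that $\bm p_l=\sqrt r\,\bm Q\vz_l'$ satisfies
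\begin{align*}
\|\bm p_l-\sqrt r\,\hat x_l\bm Q\vh_\natural\|\lessapprox\sqrt{Kr/n}\le\varepsilon .
\end{align*}
The estimator $\hat\mX=r^{-1/2}\sum_l\|\bm p_l\|^{2m}\bm p_l\va_{l/N}^\tT$ has degree $O(m^3)$. Treating empty, single and shared points separately, we get
\begin{align*}
\frac1n\fro{\hat\mX-\mX_\natural}^2=\frac1r\sum_l\big\|\,\|\bm p_l\|^{2m}\bm p_l-\sqrt r\,\hat x_l\vh_\natural\big\|^2\lessapprox n\varepsilon^{4m}+\zeta^2+\chi\lessapprox\zeta^2 .
\end{align*}
Since $\E\fro{\hat\mX-\mX_\natural}^4\le n^{C_\eta}$, the exceptional event is negligible by the Cauchy--Schwarz inequality. Taking expectations completes the proof.\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:upper}}

We work on the event of Lemma~\ref{lem:rip}. Taking $\vu=-\vx$ in Lemma~\ref{lem:cone} shows that every channel obeying Assumption~\ref{as:channel} has atomic norm at most $2C_3\sqrt r$, and so lies in $\cC$.

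(i) Suppose that $(\vh,\vx)$ obeys the assumption and produces $\vy$. Write $\vh_k=\alpha_k\vh_{k,\natural}+\vw_k$ with $\vw_k\perp\vh_{k,\natural}$, and put $\vu_k=\alpha_k\vx_k-\vx_{k,\natural}$. The data matrices differ by $\mE_k=\vh_{k,\natural}\vu_k^\tT+\vw_k\vx_k^\tT$. Apply Lemma~\ref{lem:cone} at whichever of $\alpha_k\vx_k$ and $\vx_{k,\natural}$ has the larger atomic norm. This gives $\at{\vu_k}\le C_3\sqrt r\|\vu_k\|_n$. Let $\Delta^2=\|\vu\|_n^2+\|\vw\|^2$. If $\Delta>0$, then $\mE/\Delta$ lies in the set $\cE$ of Lemma~\ref{lem:rip}, and $\|\mE\|_n\ge\Delta/2$. Hence $0=\|\cA(\mE)\|_n\ge(\frac12-\delta)\Delta$, a contradiction.

(ii) We also use the event of Lemma~\ref{lem:init}. Put $\alpha_k=\vh_{k,0}^\tH\vh_{k,\natural}$, and rescale the true factors as $\vh_{k,\star}=\vh_{k,\natural}/\alpha_k$ and $\vx_{k,\star}=\alpha_k\vx_{k,\natural}$. Then $\vh_{k,\star}\in\mathcal H_k$, $\vx_{k,\star}\in\cC$ and $\frac13\le\|\vx_{k,\star}\|_n\le2$. We prove by induction that
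\begin{align*}
\Delta_t:=\big(\|\vh_t-\vh_\star\|^2+\|\vx_t-\vx_\star\|_n^2\big)^{1/2}\le\rho_t .
\end{align*}
This holds for $t=0$, since $\Delta_0^2\le K(\delta^2+4)$. Whenever $\max_k\|\vw_k\|\le2\delta$ and all $\vu_k\in2\cC$, Lemma~\ref{lem:rip} applied to $(\vw_k\vu_k^\tT/\|\vw\|)_k$ gives
\begin{align}\label{eq:bilinear}
\|\Phi(\vw,\vu)\|_n\le2\delta\|\vu\|_n+\delta\|\vw\| .
\end{align}
Assume $\Delta_t\le\rho_t$, and let $\vw=\vh_t-\vh_\star$ and $\vu=\vx_t-\vx_\star$. The residual in \eqref{eq:step} at $(\vh_\star,\vx_\star)$ is $-\Phi(\vw,\vu)$. Its norm is at most $\sqrt5\,\delta\rho_t$, so $(\vh_\star,\vx_\star)$ is feasible.

Let $\vw^+,\vu^+$ be the errors at time $t+1$, and suppose that $\Delta_{t+1}>\rho_t/2$. Near-optimality and Lemma~\ref{lem:cone} give
\begin{align*}
\sum_k\at{\vu_k^+}\le C_2\rho_t+C_3\sqrt{Kr}\,\Delta_{t+1}\le C_1\sqrt{Kr}\,\Delta_{t+1}.
\end{align*}
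Set $\mE_k=\vh_{k,\star}(\vu_k^+)^\tT+\vw_k^+\vx_{k,\star}^\tT$. Then $\mE/(2\Delta_{t+1})\in\cE$. Replacing $\vh_{k,\star}$ by $\vh_{k,0}$ changes $\mE$ by at most $\delta\Delta_{t+1}$ and makes its two terms orthogonal. Hence $\|\mE\|_n\ge(\frac13-\delta)\Delta_{t+1}$, and $\|\cA(\mE)\|_n\ge(\frac13-3\delta)\Delta_{t+1}$. The residual at the new iterate equals
\begin{align*}
\cA(\mE)+\Phi(\vw,\vu^+)+\Phi(\vw^+,\vu)-\Phi(\vw,\vu),
\end{align*}
and has norm at most $3\delta\rho_t$. By \eqref{eq:bilinear},
\begin{align*}
(\tfrac13-3\delta)\Delta_{t+1}\le9\delta\rho_t+3\delta\Delta_{t+1}.
\end{align*}
This yields $\Delta_{t+1}\le\rho_t/3$, a contradiction. The induction is complete.

The error in the data matrices is at most $3\Delta_t$ in the norm $\|\cdot\|_n$, and $\|\mX_\natural\|_n^2\ge K/4$. This gives the stated rate. Finally, \eqref{eq:step} is a bounded convex program with a semidefinite description of polynomial size. The point $(\vh_\star,\vx_\star)$ satisfies each of its inequalities with slack at least $c\min\{1,\rho_t\}$. Outside an exponentially unlikely event the codebook entries are at most $n$, so the ellipsoid method finds the required point in time polynomial in $n$ and $t$.\hfill\qedsymbol

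\subsection{Useful Lemmas}\label{sec:lemmas}

The first lemma is the main tool. It needs neither additive noise nor an invertible covariance.

\begin{lemma}[Cumulant criterion]\label{lem:criterion}
Let $\mS$ be a bounded random real symmetric block diagonal matrix with $\E\mS=\bm0$ and $\mSig=\mI+\mS\succeq0$. Given $\mS$, let $\bm W\sim\mathcal N(\bm0,\mSig)$. Let $\Pi_D$ be the $L^2$ projection onto polynomials in $\bm W$ of degree at most $D$. Suppose that $\epsilon\le1/(10D^2)$ and
\begin{align*}
\fro{\cK_{m,j}(\mS)}\le\epsilon^{m-1}\qquad\text{for all }j\text{ and }2\le m\le D .
\end{align*}
Then $\E\fro{\Pi_D\mS_j}^2\le6D^2\epsilon^2$ for every $j$.
\end{lemma}

\begin{proof}
Let $\phi$ be an entry of $\mS_j$. We construct a random variable $\Psi$ of small norm that has the same inner product as $\phi$ with every polynomial of degree at most $D$.

For a real vector $\vxi$, let $q=\frac12\vxi^\tT\mS\vxi$, and define the tilted expectation $\E_{\vxi}G=\E[Ge^q]/\E[e^q]$. It is analytic in $\vxi$. Let $\mathcal P$ be the space of polynomials $U(\vxi)=\sum_{d\le D}\langle\mU_d,\vxi^{\otimes d}\rangle$, with symmetric tensors $\mU_d$, under the norm
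\begin{align*}
\|U\|_{\mathcal P}=\sum_{d\le D}D^{d/2}\fro{\mU_d}.
\end{align*}
Let $[\cdot]_D$ denote the Taylor polynomial of degree $D$ at the origin. Define the linear map $\cT$ on $\mathcal P$ by
\begin{align*}
(\cT U)(\vxi)=\big[\E_{\vxi}\,U(\mSig\vxi)\big]_D .
\end{align*}

\emph{Step 1: $\cT$ is close to the identity.} Expand $\mSig^{\otimes d}=(\mI+\mS)^{\otimes d}$, and apply the moment--cumulant formula under the tilted law. This gives
\begin{align}\label{eq:moment}
\E_{\vxi}\mSig^{\otimes d}=\sum_\pi\bigotimes_{B\in\pi}\bm R_{|B|}(\vxi).
\end{align}
Here $\pi$ ranges over the families of disjoint nonempty subsets of $\{1,\dots,d\}$. The operator $\bm R_{|B|}(\vxi)$ is the tilted cumulant of $\mS$ of order $|B|$, acting on the tensor factors in $B$. The identity acts on the remaining factors, so the empty family contributes the identity.

By Taylor expansion of the cumulant generating function, a tilted cumulant of $G_1,\dots,G_m$ equals
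\begin{align}\label{eq:tilt}
\sum_{i\ge0}\frac1{i!}\,\mathrm{cum}(G_1,\dots,G_m,\underbrace{q,\dots,q}_{i})
\end{align}
for small $\vxi$. Thus the term of degree $2i$ in $\bm R_m(\vxi)$ is a linear map $\bm R_{m,i}$ from tensors of order $m$ to tensors of order $m+2i$, followed by contraction of the last $2i$ indices with $\vxi$. The entries of $\bm R_{m,i}$ are the cumulants of $\mS$ of order $m+i$, divided by $2^ii!$. An entry vanishes unless the first input index and the first output index lie in the same block of $\mS$. So $\bm R_{m,i}$ is itself block diagonal, and its operator norm is at most the largest Frobenius norm of a block:
\begin{align*}
\bm R_{1,0}=\bm0,\qquad\|\bm R_{m,i}\|\le\frac{\epsilon^{m+i-1}}{2^ii!}\quad(2\le m+i\le D).
\end{align*}
Let $\omega_m=\sum_{i:\,m+2i\le D}D^i\|\bm R_{m,i}\|$. Then $\omega_1\le D\epsilon$, and $\omega_m\le2\epsilon^{m-1}$ for $m\ge2$. For $d\le D$, dropping the requirement that the sets be disjoint gives
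\begin{align}\label{eq:half}
\sum_{\pi\ne\emptyset}\prod_{B\in\pi}\omega_{|B|}\le\exp\Big(\sum_{m=1}^D\binom Dm\omega_m\Big)-1\le e^{3D^2\epsilon}-1\le\frac12 .
\end{align}
Now $\E_{\vxi}U(\mSig\vxi)=\sum_d\langle(\E_{\vxi}\mSig^{\otimes d})\mU_d,\vxi^{\otimes d}\rangle$. A choice of $\pi$ and of indices $i_B$ turns $\mU_d$ into a tensor of order $d+2\sum_Bi_B$ with Frobenius norm at most $\fro{\mU_d}\prod_B\|\bm R_{|B|,i_B}\|$. Symmetrization does not increase this norm, and tensors of order above $D$ are discarded. Hence \eqref{eq:half} gives $\|\cT U-U\|_{\mathcal P}\le\frac12\|U\|_{\mathcal P}$. So $\cT$ is invertible, and its inverse has norm at most $2$. At $\vxi=\bm0$, \eqref{eq:moment} and \eqref{eq:half} also give $\|\E\mSig^{\otimes d}\|\le\frac32$.

\emph{Step 2: the certificate.} Let $U=\cT^{-1}[\E_{\vxi}\phi]_D$. Realize $\bm W=\mSig^{1/2}\bm Z$, where $\bm Z$ is a standard Gaussian vector independent of $\mS$. Let $\bm H_d(\bm Z)$ be the Hermite tensors, normalized by $\E[\bm H_d(\bm Z)e^{\langle\va,\bm Z\rangle}]=\va^{\otimes d}e^{\|\va\|^2/2}$ for real $\va$. Define
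\begin{align*}
\Psi=\sum_{d\le D}\big\langle(\mSig^{1/2})^{\otimes d}\mU_d,\ \bm H_d(\bm Z)\big\rangle .
\end{align*}
Conditioning on $\mS$ gives
\begin{align*}
\E[\Psi e^{\langle\vxi,\bm W\rangle}]=\E[e^{\langle\vxi,\bm W\rangle}]\cdot\E_{\vxi}U(\mSig\vxi),\qquad
\E[\phi\,e^{\langle\vxi,\bm W\rangle}]=\E[e^{\langle\vxi,\bm W\rangle}]\cdot\E_{\vxi}\phi .
\end{align*}
By the choice of $U$, these functions have the same Taylor coefficients through degree $D$. Therefore $\Pi_D\phi=\Pi_D\Psi$. Hermite orthogonality and $d!\le D^d$ now yield
\begin{align*}
\E(\Pi_D\phi)^2\le\E\Psi^2=\sum_{d\le D}d!\,\langle\mU_d,(\E\mSig^{\otimes d})\mU_d\rangle\le\tfrac32\|U\|_{\mathcal P}^2\le6\,\big\|[\E_{\vxi}\phi]_D\big\|_{\mathcal P}^2 .
\end{align*}
Expand $\E_{\vxi}\phi$ by \eqref{eq:tilt}, using $\E\phi=0$. Summing over the entries of $\mS_j$ with Minkowski's inequality gives
\begin{align*}
\big(\E\fro{\Pi_D\mS_j}^2\big)^{1/2}\le\sqrt6\sum_{1\le i\le D/2}\frac{D^i}{2^ii!}\fro{\cK_{i+1,j}(\mS)}\le\sqrt6\,D\epsilon .
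\end{align*}
This is the claim.
\end{proof}

\begin{lemma}[Cumulants of JBSD]\label{lem:cum}
In either version of the random model, let $\mS$ have the blocks \eqref{eq:S}. If $\max\{K,s\}\le n\le n_0$, then for all $j$ and $m\ge2$,
\begin{align*}
\fro{\cK_{m,j}(\mS)}\le\big(Cm^5(n/n_0)^{1/4}\big)^m .
\end{align*}
\end{lemma}

\begin{proof}
We drop the subscript $\natural$. The nonzero entries of $\mS$ have three types: the \emph{power entries} $K^{-1}\sum_k|\vx_k[j]|^2-1$, the entries $K^{-1/2}\vh_k[i]\vx_k[j]$, and the conjugates of the latter. Fix the types of the $m$ arguments, in one of $3^m$ ways. Suppose that $a$ of them are power entries, and put $\ell=m-a$ and $g=a+\ell/2$.

The users are independent, so the cumulant tensor is a sum of $K$ single-user tensors, each carrying the factor $K^{-g}$. If $\ell>0$, these have disjoint supports. If $\ell=0$, they are equal.

For one user, each argument is a product of two factors, which are entries of $\vh$ or $\vx$ or their conjugates. By the Leonov--Shiryaev formula \cite{ls}, the joint cumulant is a sum over those partitions of the $2m$ factors that connect all $m$ arguments. Each partition contributes the product of the cumulants of its blocks. There are at most $(2m)^{2m}$ partitions. Fix one with a nonzero contribution. By independence, no block mixes $\vh$ and $\vx$. By phase invariance, every block has equally many conjugated and unconjugated factors. The contribution is the tensor product of an $\vh$-part, indexed by the coordinates $i$, and an $\vx$-part, indexed by the sample indices $j_1,\dots,j_m$. We will use that the absolute coefficients in the moment expansion of a cumulant of order $2b$ sum to at most $(2b)^{2b}$.

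\emph{The $\vh$-part.} For an independent copy $\vh'$,
\begin{align*}
\fro{\E[\vh^{\otimes b}\otimes\bar\vh^{\otimes b}]}^2=\E|\vh^\tH\vh'|^{2b}=\binom{s+b-1}{b}^{-1}\le(b/s)^b .
\end{align*}
Hence a block of size $2b$ has Frobenius norm at most $(2b)^{2b}(b/s)^{b/2}$. The $\vh$-part has norm at most $(2m)^\ell(m/s)^{\ell/4}$.

\emph{The $\vx$-part.} The vector $\vx$ is $r^{-1/2}$ times a sum of $r$ independent vectors with unimodular entries. A block of size $2b$ therefore has modulus at most $(2b)^{2b}r^{1-b}$. By translation invariance of the delays, it vanishes unless the sum of its unconjugated sample indices equals the sum of its conjugated ones. For grid delays this equation holds modulo $N$. Let $V\le g$ be the number of $\vx$-blocks. The entries of the $\vx$-part have modulus at most $(2m)^{2g}r^{V-g}$, and it remains to count the solutions of the $V$ equations.

Form a graph whose vertices are the $\vx$-blocks. Each power entry is an edge, possibly a loop, and each other argument is a half-edge. If $\ell>0$, every component has a half-edge, because the partition connects all arguments. Choose a spanning tree and one half-edge in each component. This selects $V$ sample indices. Solving from the leaves toward the half-edges, we see that the other indices determine the selected ones, modulo $N$ in the grid case. So there are at most $(2C_0)^mn^{m-V}$ solutions in $\{0,\dots,2n-1\}^m$. If $\ell=0$, the graph is connected, and a spanning tree gives the bound $(2C_0)^mn^{m-V+1}$.

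The equations are invariant under a common shift of all indices. A solution in $\{0,\dots,n-1\}^m$ with $j_1=j$ has $n$ shifts in the larger cube, and different solutions have different shifts. Thus fixing $j_1=j$ divides both bounds by $n$.

\emph{Combining the bounds.} Put
\begin{align*}
\gamma=\frac n{K^2s}\max\Big\{1,\frac n{r^2}\Big\}=\max\Big\{\frac n{K^2s},\Big(\frac n{Kr\sqrt s}\Big)^2\Big\}\le\frac n{n_0}\le1 .
\end{align*}
Sum the contribution of the fixed partition over the users. Apart from the factor $(2m)^{4m}m^{m/2}(2C_0)^m$, its squared Frobenius norm is at most
\begin{align*}
K^{1-2g}s^{-\ell/2}r^{2(V-g)}n^{m-V-1}&=\frac Kn\,K^{-2g}\Big(\frac ns\Big)^{\ell/2}\Big(\frac n{r^2}\Big)^{g-V}\le\gamma^g&&(\ell>0),\\
K^{2-2m}r^{2(V-m)}n^{m-V}&=K^{-2(m-1)}\Big(\frac n{r^2}\Big)^{m-V}\le\gamma^{m-1}&&(\ell=0).
\end{align*}
Here we used $n\ge K$, $n\ge s$, $m=g+\ell/2$ and $1\le V\le g$. Both bounds are at most $\gamma^{m/2}$. The triangle inequality over types and partitions finishes the proof.
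\end{proof}

The next lemma is a form of the stability estimates in \cite{cfg2,tbr}, based on the interpolation construction of \cite{cfg}. We prove the form that we need.

\begin{lemma}\label{lem:cone}
There are absolute constants $C_0,C_2,C_3$ with the following property. If $\vx$ is a combination of at most $r$ vectors $\va_{\tau_p}$ with delays separated by $C_0/n$, then every $\vu\in\C^n$ satisfies
\begin{align*}
\at{\vu}\le C_2\big(\at{\vx+\vu}-\at{\vx}\big)+C_3\sqrt r\,\|\vu\|_n .
\end{align*}
\end{lemma}

\begin{proof}
Multiply $\va_\tau$ by $e^{\imath2\pi\lfloor(n-1)/2\rfloor\tau}$ to center its frequencies. This does not change the atomic norm. Write $\vx=\sum_pd_p\va_{\tau_p}$. Identify a linear functional $Q$ on $\C^n$ with the trigonometric polynomial $Q(\tau)=Q(\va_\tau)$. Then $\|Q\|_\infty$ is the dual atomic norm, and $|Q(\vu)|\le\sqrt n\|Q\|_{L^2}\|\vu\|_n$.

Let $|\tau|$ denote the wrap-around distance to $0$, and put $\psi(\tau)=\min\{1,n^2|\tau|^2\}$. With $b=\lfloor n/4\rfloor$, the kernel $F(\tau)=(\sin\pi b\tau/(b\sin\pi\tau))^4$ satisfies $F(0)=1$, $F'(0)=0$, $-F''(0)\asymp n^2$ and $0\le F\le1-c\psi$. Also $|F^{(i)}(\tau)|\le Cn^i(1+n|\tau|)^{-4}$ for $i\le3$. Given numbers $f_p,f_p'$ of modulus at most $1$, we seek
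\begin{align*}
Q(\tau)=\sum_p\Big(\alpha_pF(\tau-\tau_p)+\alpha_p'\frac{nF'(\tau-\tau_p)}{F''(0)}\Big),\qquad Q(\tau_p)=f_p,\quad Q'(\tau_p)=nf_p' .
\end{align*}
After the derivative equations are divided by $n$, this system differs from the identity by $O(C_0^{-4})$ in the $\ell_\infty$ operator norm. For large $C_0$ it has a solution with $\alpha_p=f_p+O(C_0^{-4})$ and $\alpha_p'=f_p'+O(C_0^{-4})$. Then $\|Q\|_\infty\le C$ and $\|Q\|_{L^1}\le Cr/n$, so $|Q(\vu)|\le C\sqrt r\|\vu\|_n$.

First take $f_p=\bar d_p/|d_p|$ and $f_p'=0$. On the arc of points nearest to $\tau_p$, the difference $Q-f_pF(\cdot-\tau_p)$ is $O(C_0^{-4})$, has second derivative $O(C_0^{-4}n^2)$, and has a double zero at $\tau_p$. Thus $|Q|\le1-\frac c2\psi(\cdot-\tau_p)$ on that arc. Let $\nu$ represent $\vx+\vu$ with minimal total variation, and put $\Gamma=\int\min_p\psi(\tau-\tau_p)\,d|\nu|(\tau)$. Then
\begin{align}\label{eq:Gamma}
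\at{\vx}-C\sqrt r\|\vu\|_n\le|Q(\vx+\vu)|\le\at{\vx+\vu}-\tfrac c2\Gamma .
\end{align}
In $\int\va_\tau\,d\nu$, replace $\va_\tau$ by its first-order expansion at $\tau_p$ when $|\tau-\tau_p|\le1/n$, and by zero when there is no such $p$. Bernstein's inequality and duality give $\at{\partial_\tau^i\va_\tau}\le(2\pi n)^i$. Hence $\vu=\vu_0+\vu_1$, where $\at{\vu_1}\le C\Gamma$ and $\vu_0=\sum_p(\theta_p\va_{\tau_p}+\theta_p'n^{-1}\partial_\tau\va_{\tau_p})$. Choose new values $f_p,f_p'$ so that $Q(\vu_0)=\sum_p(|\theta_p|+|\theta_p'|)$. Then
\begin{align*}
\at{\vu_0}\le2\pi\big(|Q(\vu)|+|Q(\vu_1)|\big)\le C\sqrt r\|\vu\|_n+C\Gamma .
\end{align*}
Combining this with \eqref{eq:Gamma} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rip}
Let $\cE$ be the set of tuples $\mE_k=\vh_{k,\natural}\vu_k^\tT+\vw_k\vx_k^\tT$ with
\begin{align*}
\|\vu\|_n\le1,\qquad\sum_k\at{\vu_k}\le C_1\sqrt{Kr},\qquad\|\vw\|\le1,\qquad\vx_k\in2\cC .
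\end{align*}
If $n\ge CK(\mu s+r)\log^4n$, then with probability at least $1-n^{-3}$, all $\mE\in\cE$ satisfy $\big|\|\cA(\mE)\|_n-\|\mE\|_n\big|\le\delta$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 3.1]{kmr} together with Dudley's bound. Consider a family of matrices $\bm J$ with $\fro{\bm J}\le d_F$ and $\|\bm J\|\le d$. Suppose that its covering numbers in operator norm satisfy $\int_0^d\sqrt{\log\mathsf N(v)}\,dv\le\gamma$. For a standard Gaussian vector $\vb$ and $\theta>0$, the theorem gives
\begin{align*}
\sup_{\bm J}\big|\|\bm J\vb\|^2-\fro{\bm J}^2\big|\le C(\gamma^2+\gamma d_F+d\,d_F)+\theta,
\end{align*}
except with probability $2\exp(-c\,d^{-2}\min\{\theta^2/(\gamma+d_F)^2,\theta\})$.

Let $\vb$ stack all codebook entries. Then $\|\cA(\mE)\|_n=\|\bm J_{\mE}\vb\|$ for a block diagonal matrix with $\fro{\bm J_{\mE}}=\|\mE\|_n\le7$ and $\|\bm J_{\mE}\|=|\mE|_\infty/\sqrt n$, where $|\mE|_\infty^2=\max_j\sum_k\|\mE_k\bm e_j\|^2$. Thus $d\le C\sqrt{(Kr+\mu)/n}$. With $|\vu|_\infty^2=\max_j\sum_k|\vu_k[j]|^2$, we have
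\begin{align}\label{eq:lip}
|\mE-\mE'|_\infty\le|\vu-\vu'|_\infty+4\sqrt\mu\,\|\vw-\vw'\|+\max_k\|\vx_k-\vx_k'\|_\infty .
\end{align}

We cover the set $\{\sum_k\at{\vu_k}\le R\}$ by Maurey's method. Each member is the mean of a random tuple with a single nonzero component $Re^{\imath\varphi}\va_\tau$. By the bounded differences inequality and a union bound over $j$, some average of $m$ such tuples approximates it within $CR\sqrt{\log n/m}$ in $|\cdot|_\infty$. Round $\varphi$ and $\tau$ to multiples of $n^{-3}$. This gives $\log\mathsf N(v)\le C(R/v)^2\log^2n$ for $R/n\le v\le R$. For smaller $v$, use the volume bound $\log\mathsf N(v)\le2Kn\log(3R/v)$. Since $K\le n$, the entropy integral is at most $CR\log^2n$.

Apply this to $\vu$ with $R=C_1\sqrt{Kr}$, and to each $\vx_k$ separately with $R=2C_1\sqrt r$. Use the volume bound for $\vw$. Logarithms of covering numbers add, so \eqref{eq:lip} gives $\gamma\le C(\sqrt{K\mu s}+\sqrt{Kr}\log^2n)/\sqrt n$. Under the hypothesis, $\gamma$ and $d\log^2n$ are smaller than any prescribed constant. Taking $\theta=\delta^2/2$ bounds the difference of the squared norms by $\delta^2$, which implies the claim.
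\end{proof}

\begin{lemma}\label{lem:conc}
Let the channels be any vectors with $\|\vx_{k,\natural}\|_n\le2$ and $\|\vx_{k,\natural}\|_\infty^2\le\mu$. Fix a user, a set $O\subseteq\{0,\dots,n-1\}$ and $L\ge\log n$. Write $\vz_l=\beta_l\vh_\natural+\bm\nu_l$ with $\bm\nu_l\perp\vh_\natural$, and let $\hat x_l=n^{-1}\va_{l/n}^\tH\vx_\natural$. With probability at least $1-e^{-4L}$,
\begin{align*}
&\text{(a)}\ \ \big\|\mM-\|\vx_\natural\|_n^2\vh_\natural\vh_\natural^\tH\big\|\le CL^2\big(\sqrt{K^2\mu s/n}+K\mu s/n\big),\\
&\text{(b)}\ \ \max_l|\beta_l-\hat x_l|\le CL\sqrt{K/n},\\
&\text{(c)}\ \ \max_l\big|T_l-|\beta_l|^2\big|\le CL^2K\sqrt s/n\quad\text{and}\quad\|\vy\|^2\le CLKn,\\
&\text{(d)}\ \ \big\|[\bm\nu_l]_{l\in O}\big\|\le C\sqrt{LK|O|/n}+CL\sqrt{K\mu s/n}.
\end{align*}
\end{lemma}

\begin{proof}
For the fixed user, write $\vb_j=\bar g_j\vh_\natural+\bm c_j$ with $g_j=\vb_j^\tH\vh_\natural$. The vectors $\bm c_j$ are standard Gaussians on $\vh_\natural^\perp$, independent of $\vy$ and $(g_j)$. Let $\bm G$ have these columns. The variance $\sigma_j^2$ of $y[j]$ satisfies $\sigma_j^2\le K\mu$, $\sum_j\sigma_j^2\le4Kn$ and $\sum_j\sigma_j^4\le4K^2\mu n$.

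We apply the following standard bounds $O(n)$ times, each with failure probability at most $e^{-10L}$. First, $|y[j]|^2\le CL\sigma_j^2$ and $|g_j|^2\le CL$. Second, by hypercontractivity, a Gaussian polynomial of degree $i\le4$ lies within $CL^{i/2}$ standard deviations of its mean. Third, Bernstein's inequality and a net argument give, for a fixed matrix $\bm R$ and a fixed real diagonal matrix $\bm\Lambda$,
\begin{align}
\|\bm G\bm R\|&\le C\big(\fro{\bm R}+\sqrt{s+L}\,\|\bm R\|\big),\label{eq:g1}\\
\|\bm G\bm\Lambda\bm G^\tH-\E\bm G\bm\Lambda\bm G^\tH\|&\le C\big(\sqrt{s+L}\,\fro{\bm\Lambda}+(s+L)\|\bm\Lambda\|\big).\label{eq:g2}
\end{align}

The scalar $\vh_\natural^\tH\mM\vh_\natural=n^{-1}\sum_j|y[j]|^2(|g_j|^2-1)$ has degree $4$, mean $\|\vx_\natural\|_n^2$ and variance at most $CK^2\mu/n$. The off-diagonal block of $\mM$ is $n^{-1}\sum_j|y[j]|^2g_j\bm c_j$, to which \eqref{eq:g1} applies conditionally. For the block on $\vh_\natural^\perp$, use \eqref{eq:g2} with $\bm\Lambda=\mathrm{diag}(|y[j]|^2/n)$. These three bounds give (a).

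The scalar $\beta_l=n^{-1}\sum_jy[j]\bar g_je^{\imath2\pi jl/n}$ has degree $2$, mean $\hat x_l$ and variance at most $CK/n$. This gives (b). Given $\vy$, the variable $n^2\|\bm\nu_l\|^2/\|\vy\|^2$ is a sum of $s-1$ independent unit exponentials. It deviates from $s-1$ by at most $CL\sqrt s$, which gives (c).

For (d), use \eqref{eq:g1} with $\bm R=n^{-1}(y[j]e^{\imath2\pi jl/n})_{j,\,l\in O}$. Here $\fro{\bm R}=\|\vy\|\sqrt{|O|}/n$ and $\|\bm R\|\le\|\vy\|_\infty/\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:init}
Under the conditions of Theorem~\ref{thm:upper}(ii), with probability at least $1-n^{-3}$, the angle between the complex lines spanned by $\vh_{k,0}$ and $\vh_{k,\natural}$ has tangent at most $\delta/2$ for every $k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc} to each user with $L=\log n$. If $K\mu\sqrt s\le r$, then $n\ge CK^2\mu sL^4$. The claim follows from (a), the bound $\|\vx_\natural\|_n^2\ge\frac14$ and the Davis--Kahan theorem.

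Otherwise $n\ge CK(\mu s+r\sqrt s)L^4$. The Dirichlet kernel bound gives $\sum_l|\hat x_l|\le CL\at{\vx_\natural}\le CL\sqrt r$. For small $c_1$, the coefficients with $|\hat x_l|<2\lambda$ therefore have total energy at most $\frac18$. The others have total energy at least $\frac18$. The errors in (b) and (c) are at most $\lambda/8$ and $\lambda^2/4$, respectively. Hence the selected set $\hat O=\{l:T_l\ge\lambda^2\}$ satisfies
\begin{align*}
\{l:|\hat x_l|\ge2\lambda\}\subseteq\hat O\subseteq O:=\{l:|\hat x_l|\ge\lambda/2\}.
\end{align*}
The set $O$ is deterministic, and $|O|\le16/\lambda^2\le CrL^2$. The selected matrix is the sum of $\vh_\natural[\beta_l]_{l\in\hat O}$, which has rank one and norm at least $\frac14$, and a submatrix of $[\bm\nu_l]_{l\in O}$. By (d), the norm of the latter is smaller than any prescribed constant. Wedin's theorem completes the proof.
\end{proof}

\section{Conclusion}

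For JBSD with Gaussian codebooks, about $K(s+r)$ samples identify separated, flat channels and their waveforms. About $K(s+r)+\min\{K^2s,Kr\sqrt s\}$ samples allow recovery in polynomial time, and low-degree polynomials cannot remove the additional term, even without noise. The additional term dominates only when there are many users, which gives a precise sense in which demixing is harder than blind super-resolution. It remains open to extend the lower bound to non-Gaussian codebooks, and to derive it for all polynomial-time algorithms from a standard average-case assumption.

\end{document}
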